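# How patient must PRIM be? The phase diagram of peeling for pure interactions

Claude

*Autonomous unpublished manuscript*

**Abstract**

PRIM looks for a box with a large response average by repeatedly peeling a fraction $\alpha$ of the data off one face. It rests on the belief that patience, meaning a small $\alpha$, uncovers structure that greedy splitting misses. We prove this and determine how much patience is needed. Let the response depend on a few of $d$ independent inputs through a pure interaction of order $k\ge2$, so that no single input carries any signal. For a class of models containing all such interactions of thresholded inputs, unmodified peeling of $n$ observations finds a bump if and only if $d^{2k-2}/n\ll\alpha\ll1/d$, up to arbitrarily small powers of $d$. The required sample size therefore has exponent exactly $2k-1$, while a fixed $\alpha$ fails at every sample size. For parities, the box found inside this window is asymptotically a global optimum.

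*AMS subject classifications.* Primary 62G20; secondary 62G08, 60K35.

*Key words and phrases.* Bump hunting, invasion percolation, peeling, phase transition, pure interaction.

## 1 Introduction

The Patient Rule Induction Method (PRIM) of Friedman and Fisher (1999) shrinks a box in many small steps. Like a regression tree, it examines one input at a time. Unlike a tree, it gives up only a small fraction $\alpha$ of the data per step, so that later steps can profit from structure exposed by earlier ones.

Polonik and Wang (2010) gave the first large sample theory for PRIM. Under regularity conditions, and for $d\alpha\to0$, they showed that peeling followed by jittering ends within $O_P(d\alpha)$ of a class of stationary boxes. This leaves open whether the box contains a bump. If no input has a marginal effect, their class contains every box of the prescribed mass that ignores the relevant inputs. Yet this is the situation in which patience should matter most. In this situation we

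- determine the range of $\alpha$ for which peeling finds a bump,
- obtain the exact exponent of the necessary sample size, and
- show that for parities peeling solves the global optimization problem it was designed for.

The setup is as follows. Let $(X_i,Y_i)$, $i\le n$, be independent copies of $(X,Y)$, where $X=(X^1,\dots,X^d)$ has the uniform distribution $F$ on $[0,1]^d$. Peeling uses only ranks, so this covers all independent continuous inputs. Put
$$m(x)=E(Y\mid X=x),\qquad p=EY,\qquad \sigma^2=\operatorname{Var}Y,\qquad ave(B)=E(Y\mid X\in B).$$
Only $X^1,\dots,X^s$ are relevant, which the algorithm does not know. The *order* $k$ of a nonconstant $m$ is the smallest number of inputs given which $Y$ has a nonconstant conditional mean. We consider *pure interactions*, $k\ge2$. The standard example is the parity
$$m(x)=p+\lambda\prod_{j=1}^k\operatorname{sign}(2x_j-1),\qquad\lambda>0.\tag{1.1}$$
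We let $d\to\infty$ with
$$\alpha=d^{-a+o(1)},\qquad n=d^{\,b+o(1)},\qquad 0\le a<b.\tag{1.2}$$
Let $\widehat B$ be the result of peeling down to a fixed mass $\beta_0\in(0,1)$. Under the assumptions of Section 3 we prove the following.

*If $a<1$ or $b<a+2k-2$, then $ave(\widehat B)\to p$ in probability. If $a>1$ and $b>a+2k-2$, then $ave(\widehat B)\ge p+c_*$ with probability tending to one, for a constant $c_*>0$. In the latter case, for the model (1.1), $ave(\widehat B)$ converges to the largest average of any box of mass $\beta_0$.*

The heuristic reason is this. At first all faces look alike, and noise decides which is peeled. If $\alpha\ll1/d$, each face is moved a random distance of order $1/d$. This unbalances the relevant inputs and creates marginal effects of order $d^{-(k-1)}$. They become visible once they exceed the noise $(n\alpha)^{-1/2}$ of a slab average. A proof has to overcome two difficulties. The same data are reused in far more than $d$ adaptive steps, and a weak marginal effect could be destroyed again before it grows.

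Existing high-dimensional guarantees for greedy partitioning assume a marginal signal, through submodularity, additivity or sufficient impurity decrease (Syrgkanis and Zampetakis, 2020; Klusowski and Tian, 2024; Chi et al., 2022). For binary inputs, Tan, Klusowski and Balasubramanian (2024) proved that greedy trees need $\exp(\Omega(d))$ observations for any pure interaction. Our bound for large $\alpha$ adapts their symmetry argument. Blum et al. (2024) address pure interactions by changing the splitting rule. Biasing the inputs is known to expose such interactions, whether the bias comes from reweighting (Page and Ray, 2003) or from a perturbed design (Kalai and Teng, 2008; Brutzkus, Daniely and Malach, 2020). Ishwaran (2015) argued that very unbalanced splits help trees by preserving sample size. Here neither the algorithm nor the design is changed. Peeling produces the bias itself, and the upper and lower bounds match.

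Section 2 describes the algorithm. Section 3 states and proves the results. Section 4 contains the proofs of two technical tools.

## 2 The peeling algorithm

A box $B$ is a product of $d$ intervals, its *sides*, and $B_{-j}$ is the product of all sides but the $j$-th. The *face* $e=(j,v)$ is the lower ($v=0$) or upper ($v=1$) end of side $j$. It is *relevant* if $j\le s$.

**Peeling.** Start from $B_0=(0,1)^d$. Suppose that the open box $B_t$ contains $N_t$ observations, and put $K_t=\lceil\alpha N_t\rceil$. The *slab* $S_e(t)$ consists of the $K_t$ observations in $B_t$ closest to the face $e$. Step $t$ selects the face whose slab has the smallest sum of responses and moves it to the innermost point of that slab. This gives $B_{t+1}$. Ties are resolved by a uniformly random ordering of the faces, drawn once and independently of the data.

The numbers $N_t$ are deterministic. The output is $\widehat B=B_T$, where $T$ is the last $t$ with $N_t\ge\beta_0n$. Thus $T\le\alpha^{-1}\log(1/\beta_0)$. We write $u_e(t)$ for the number of peels of $e$ before step $t$. A face is *renewed* at time $t$ if $t=0$ or if it was peeled at step $t-1$.

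**Gain and noise.** Let $ave_j(x,B)=E(Y\mid X^j=x,\ X^{-j}\in B_{-j})$. The *gain* and the *noise* of $e=(j,v)$ are
$$\gamma_e(t)=ave(B_t)-\frac1{K_t}\sum_{i\in S_e(t)}ave_j(X_i^j,B_t),\qquad Z_e(t)=\frac1{\sigma\sqrt{K_t}}\sum_{i\in S_e(t)}\big(Y_i-ave_j(X_i^j,B_t)\big).$$
Irrelevant faces have gain zero. Step $t$ peels a face minimizing
$$Z_e(t)-\sqrt{K_t}\,\gamma_e(t)/\sigma.\tag{2.1}$$

## 3 Convergence results

**Assumptions.**

**(A1)** The law of $(X^1,\dots,X^s,Y)$ is fixed, the other inputs are independent of this vector, and $m$ is not a.e. constant. The response lies in $[0,1]$. Given $X=x$, it has a density $f(y|x)$ with respect to its marginal law, and $f$ is bounded away from $0$ and $\infty$.

**(A2)** $Y$ is independent of each single input $X^j$.

**(A3)** $m(x)=g(\phi_1(x_1),\dots,\phi_s(x_s))$, where the polynomial $g$ is affine in each variable. Each $\phi_j$ is bounded, has integral zero, is Lipschitz near $0$ and near $1$, and satisfies $\phi_j(0)<0<\phi_j(1)$.

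**Discussion of the assumptions.** For a binary response, the density condition says that $m$ is bounded away from $0$ and $1$, and (A2) says exactly that $k\ge2$. For other responses (A2) also excludes marginal effects on, for instance, the variance.

Assumption (A3) is needed only for the positive results. It holds for every function of indicators $\mathbf 1\{x_j>\tau_j\}$ with $0<\tau_j<1$, and for every multilinear polynomial. No genericity of the coefficients is required. Under (A3), $g(0)=p$, and the lowest homogeneous part $g_k$ of $g-p$ has degree $k$. If $\mu_j$ is the mean of $\phi_j$ over side $j$ of $B_t$, and $\bar\phi_e$ is its mean over the observations in $S_e(t)$, then
$$ave(B_t)=g(\mu),\qquad\gamma_e(t)=(\mu_j-\bar\phi_e)\,\partial_jg(\mu).\tag{3.1}$$

Below, $c$ and $C$ are positive constants that may change from line to line, "whp" means with probability tending to one, and $\bar\Phi$ is the standard normal tail. Put
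$$K=K_0,\qquad\Lambda=\sqrt{\log d},\qquad\nu=\Lambda/\sqrt K,\qquad\varepsilon(\eta)=\Lambda\sqrt\eta+\sqrt{d\alpha}+d^{-c}.$$
Let $F_n$ be the empirical distribution of the inputs. Boxes form a VC class of index $O(d)$. Hence, for $b>1$, with probability at least $1-Ce^{-d}$ all boxes satisfy
$$|F_n(B)-F(B)|\le C\min\Big\{\sqrt{d/n},\ \sqrt{F_n(B)\,d\log d/n}+d\log d/n\Big\}.\tag{3.2}$$
The bound $C\sqrt{d/n}$ also holds for the empirical mean of $Y\mathbf 1\{X\in B\}$. See van der Vaart and Wellner (1996, Theorem 2.14.1) and Boucheron, Bousquet and Lugosi (2005, Theorem 5.1).

### 3.1 The noise of the slabs

Call a box *$\eta$-wide for* $e=(j,v)$ if its sides $1,\dots,s$ and $j$ have length at least $1-\eta$. The next result deals with the reuse of the data. It is proved in Section 4.

**Proposition 3.1** *Assume (A1), (A2) and $d\alpha\le\Lambda$, and let $\eta=\eta_d\in(0,1/2]$. On an extended probability space there are independent standard normal variables $\xi_{e,u}$, indexed by faces $e$ and integers $u\ge0$, with the following properties. The constants do not depend on $\eta$.*

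*(i) Whp, $|Z_e(t)|\le C\Lambda$ for all $e$ and $t\le T$.*

*(ii) Whp, $|Z_e(t)-Z_e(t')|\le C\varepsilon(\eta)$ whenever $u_e(t)=u_e(t')$ and $\alpha|t-t'|\le\eta$.*

*(iii) Whp, $|Z_e(t)-\xi_{e,u_e(t)}|\le C\varepsilon(\eta)$ whenever $e$ is renewed at $t$ and $B_t$ is $\eta$-wide for $e$. The variable attached in this way to the face renewed at $t\ge1$ is standard normal conditionally on $B_0,\dots,B_t$ and all variables attached earlier.*

*(iv) For each $e$, $t\le T$ and $z$,*
$$P\big(Z_e(t)>z+C\varepsilon(\eta),\ B_t\text{ is $\eta$-wide for }e\big)\le(1+Eu_e(T))\,\bar\Phi(z)+o(1).$$

Thus each face meets its own sequence of independent obstacles. In the absence of gains, early peeling approximately advances the face with the lowest current obstacle. This is invasion percolation (Wilkinson and Willemsen, 1983) on a star with $2d$ rays.

### 3.2 Too little and too much patience

**Theorem 3.2** *Assume (A1) and (A2).*

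*(i) For all $n$ and $\alpha$, the probability that a relevant face is ever peeled is at most*
$$\frac{s\log(1/\beta_0)}{\alpha(d-s+1)}.$$

*(ii) If $a<1$ or $b<a+2k-2$, the lengths of the relevant sides of $\widehat B$ tend to one in probability. In particular $ave(\widehat B)\to p$ in probability.*

**Proof.** (i) For $j\le s$, run the algorithm on the inputs $j,s+1,\dots,d$ only. By (A2) these inputs and $Y$ are mutually independent. By symmetry, input $j$ is peeled with probability at most $T/(d-s+1)$. If this happens for no $j\le s$, then no relevant face ever wins a comparison along the run on the irrelevant inputs alone. The full run then coincides with that run.

(ii) By (i) and a subsequence argument we may assume $d\alpha\le\Lambda$. Then $1\le a<b<a+2k-2$. We begin with two estimates.

First, the region swept by a face $e=(j,v)$, intersected with $\{x_{-j}\in(B_t)_{-j}\}$, is a box. It contains only observations removed at $e$. By (3.2), the distance moved by $e$ is therefore at most
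$$C(\alpha u_e(t)+d\log d/n).\tag{3.3}$$

Second, if all relevant sides have length at least $1-h\ge1/2$, then
$$|\gamma_e(t)|\le Ch^{k-1}.\tag{3.4}$$
To see this, let $A_l$ be the complement of side $l$. Up to a bounded factor, $ave_j(x,B_t)-p$ equals
$$E\Big[(Y-p)\prod_{l\le s,\ l\ne j}(1-\mathbf 1\{X^l\in A_l\})\ \Big|\ X^j=x\Big].$$
Expand the product. Terms with at most $k-2$ indicators vanish for a.e. $x$, by the definition of $k$. The others are $O(h^{k-1})$.

Put $L=\lceil d^{\,a-1+4\delta}\rceil$ and $h=\alpha L+d\log d/n$. Since $(b-a)/2<\min(k-1,b-1)$, we can fix $\delta>0$ so small that $\sqrt K\,h^{k-1}\to0$. Let
$$z=\Lambda\sqrt{2(a-1+2\delta)},\qquad z'=\Lambda\sqrt{2(a-1+3\delta)}.$$
Fix a constant $\eta$ so small that the errors $C\varepsilon(\eta)$ in Proposition 3.1 are eventually below $\Delta=(z'-z)/5$. Divide the steps into a bounded number of blocks of length at most $\eta/\alpha$. Stop the run if some relevant face has been peeled $L+1$ times within one block. Until then the relevant sides have length $1-O(h)$, by (3.3), and the gain term in (2.1) is $o(1)$, by (3.4). It suffices to show that whp the run is not stopped.

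Consider the irrelevant face $e^*=(d,0)$. By symmetry, the expected number of peels of input $d$ is at most $T/(d-s)=d^{\,a-1+o(1)}$. So whp this number is at most $d^{\,a-1+\delta}$, the boxes before stopping are $\eta$-wide for $e^*$, and all variables $\xi_{e^*,u}$ that are used lie below $z$. By Proposition 3.1(iv), whp $Z_{e^*}\le z+\Delta$ at the start of each block before stopping. Parts (ii) and (iii) now give $Z_{e^*}(t)\le z+2\Delta$ at all steps before stopping.

On the other hand, $L\bar\Phi(z')=d^{\,\delta+o(1)}$. So whp, for each relevant $e$, any $L$ consecutive variables among the first $CL$ variables $\xi_{e,u}$ include one above $z'$. If $e$ were peeled $L+1$ times in a block, the last $L$ peels would follow renewals inside that block. At one of them we would have $Z_e(t)\ge z'-2\Delta\ge Z_{e^*}(t)+\Delta$. This contradicts (2.1). $\square$

### 3.3 Performance of peeling inside the window

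**Theorem 3.3** *Assume (A1)–(A3). There is $c_*>0$, depending only on $m$ and $\beta_0$, such that if $a>1$ and $b>a+2k-2$, then*
$$P\big(ave(\widehat B)\ge p+c_*\big)\to1.$$

**Remarks.** (i) If $b>2k-1$, every $a\in(1,b-2k+2)$ succeeds. If $b<2k-1$, every $a\in[0,b)$ fails, by Theorem 3.2. So the sample size exponent is $2k-1$, and the best choice of $\alpha$ lies just below $1/d$, whatever $k$ is.

(ii) Polonik and Wang propose $\alpha=(d/n)^{1/3}\log n$ for $b>4$. This choice succeeds for $k=2$. For $k\ge3$ it succeeds if $b>3k-7/2$ and fails if $b<3k-7/2$.

The proof uses the following lemma, proved in Section 4. It is a variant of the finiteness of characteristic exponents in Kurdyka, Mostowski and Parusiński (2000).

**Lemma 3.4** *Let $g$ be a polynomial and $C\ge1$. Let $\mathcal S$ be the set of $(h,\nu)\in(0,1)^2$ for which some $\mu$ satisfies*
$$|\mu|\le Ch,\qquad|\nabla g(\mu)|\le C\nu,\qquad h\nu/C\le g(\mu)-g(0)\le Ch\nu.$$
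*As $h\to0$ in $\mathcal S$, the ratio $\log\nu/\log h$ has only finitely many limit points.*

**Proof of Theorem 3.3.** We work on the events in (3.2) and Proposition 3.1. Since $K\ge d^2$ for large $d$, (3.2) shows that every slab occupies a fraction $\alpha(1+O(d^{-1/3}))$ of its side. By Proposition 3.1(i), at every step
$$\text{the peeled face has gain at least }\max_e\gamma_e(t)-C\nu.\tag{3.5}$$

Put $\eta=(\log d)^{-6}$ and $t^*=\lfloor\eta/(4\alpha)\rfloor$. Steps 1–5 concern times $t\le t^*$. At these times all sides have length at least $1-\eta$. Hence $|Z_e(t)-\xi_{e,u_e(t)}|\le C\varepsilon(\eta)$ and $|\xi_{e,u_e(t)}|\le C_0\Lambda$ for all $e$.

Let $\kappa=\sqrt K/\sigma$. For relevant $e=(j,v)$ define
$$G_e=-\kappa\,\phi_j(v)\,\partial_jg(\mu),\qquad G^*=\max_eG_e,\qquad x_e=\xi_{e,u_e(t)}.$$
The following facts come from (A3) and (3.1).

- Opposite faces have gains of opposite sign, and $G^*\asymp\max_e|G_e|\asymp\kappa|\nabla g(\mu)|$.
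- The gain term in (2.1) equals $G_e(1+O(\eta))$.
- Peeling $e$ changes $\mu_j$ by $-\alpha\phi_j(v)(1+o(1))$, and $g(\mu)$ by $(\alpha/\kappa)G_e(1+o(1))$.
- Peeling $e$ leaves $G_e$ unchanged, because $\partial_jg$ does not depend on $\mu_j$.

The quantities $\mu$, $G_e$ and $x_e$ change only at relevant peels. We index them by the number $\ell$ of relevant peels made so far. Let the next relevant peel take place at step $t_\ell$ and at the face $e(\ell)$.

Fix a large constant $M$. If $G^*\ge M\Lambda/2$, then by (3.5) the very next peel is relevant and has $G_e\ge G^*/2$. If $G^*(\ell)\le4M\Lambda$, then with $\varepsilon_0=(\log d)^{-2}$,
$$x_{e(\ell)}(\ell)-G_{e(\ell)}(\ell)\le x_e(\ell)-G_e(\ell)+\varepsilon_0\quad\text{for all relevant }e.\tag{3.6}$$

*Step 1: switching faces raises the best gain.* Call $\ell$ a *switch* if $e(\ell)\ne e(\ell-1)$. We show that whp, whenever $t_{\ell_2}\le t^*$ and $G^*\le4M\Lambda$ on $[\ell_1,\ell_2]$,
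$$G^*(\ell_2)\ge G^*(\ell_1)-C_1\Lambda+\frac{\#\{\text{switches in }(\ell_1,\ell_2]\}}{4\log d}.\tag{3.7}$$
Here $C_1$ does not depend on $M$, so we may take $M>C_1$. Define, with the sum running over relevant faces,
$$V(\ell)=G_{e(\ell)}(\ell)+\sum_{e\ne e(\ell)}x_e(\ell).$$
By (3.6), $|V-G^*|\le(2s+1)C_0\Lambda+1$. Let $e=e(\ell-1)$. Peeling $e$ changes neither $G_e$ nor the obstacles of the other faces. Therefore
$$V(\ell)-V(\ell-1)=\big(x_e(\ell)-G_e(\ell)\big)-\big(x_{e(\ell)}(\ell)-G_{e(\ell)}(\ell)\big).$$
This is zero unless $\ell$ is a switch, and it is always at least $-\varepsilon_0$.

To control these small losses, put
$$\theta=G_e(\ell)+\min_{e'\ne e}\big(x_{e'}(\ell)-G_{e'}(\ell)\big).$$
By Proposition 3.1(iii), $x_e(\ell)$ is standard normal given the past, which determines $\theta$. Call $\ell$ *clear* if $x_e(\ell)\ge\theta+1/\log d$. Call it *marginal* if $\theta-\varepsilon_0\le x_e(\ell)<\theta+1/\log d$ and $\theta\le2C_0\Lambda$. By (3.6), every switch is clear or marginal, and a clear index raises $V$ by at least $1/\log d-\varepsilon_0$.

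The normal hazard rate at $x$ is at most $1+\max(x,0)$. So the conditional probability of being marginal is $o(1)$ times that of being clear. Hence $\exp(\#\text{marginal}-\#\text{clear})$ is a supermartingale. The maximal inequality and a union bound over starting points show that whp $\#\text{marginal}\le\#\text{clear}+C\log d$ on every interval. On $(\ell_1,\ell_2]$ the number of switches is then at most $2\#\text{clear}+C\log d$, and $V$ increases by at least $\#\text{clear}/(2\log d)-1$. This proves (3.7).

*Step 2: irrelevant peels use little time.* Put
$$r_0=\max\Big\{0,\ a-\frac{b-a}{2k-2}\Big\}.$$
The hypotheses say that $r_0<a-1$. Fix $r_0<r_1<r_2<a-1$. Let $r\in[r_1,r_2]$, to be chosen in Step 4, and put $L=\lceil d^r\rceil$ and $z=\sqrt{2\log L}$. Whp $\xi_{e,u}\le z$ for all relevant $e$ and $u\le L$.

Some relevant face always has nonnegative gain. So before step $\min(t_L,t^*)$, no irrelevant face passes an obstacle above $z+1$. The total number of obstacles that precede the first such obstacle on each ray has mean at most $2d/\bar\Phi(z+1)=d^{\,1+r+o(1)}$. As $1+r<a$, whp $t_L=o(t^*)$.

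*Step 3: if all obstacles are high, the gain is large.* We show that there is $\zeta>0$, independent of $r$, such that whp, for all $\ell\le L$,
$$\min_ex_e(\ell)\ge z-\zeta\Lambda\quad\Longrightarrow\quad G^*(\ell)>4M\Lambda.\tag{3.8}$$
For $u\in\{0,\dots,L\}^{2s}$ put
$$w_j(u)=-\phi_j(0)u_{(j,0)}-\phi_j(1)u_{(j,1)},\qquad Q(u)=g_k(w(u)).$$
Then $Q$ is a nonzero polynomial, homogeneous of degree $k$ and affine in each variable. Fix $0<\delta<\min(1/3,r_1-r_0)$.

Differentiate $Q_0=Q$ successively in the $k$ variables of one of its monomials. This gives $Q_1,\dots,Q_k$, where $Q_k$ is a nonzero constant. In the $i$-th of these variables, $Q_{i-1}$ is affine with slope $Q_i$. So $|Q_{i-1}|<Ld^{-\delta/k}|Q_i|$ on a fraction at most $3d^{-\delta/k}$ of the grid. Consequently
$$|Q(u)|\ge cL^kd^{-\delta}\tag{3.9}$$
outside a fraction $3kd^{-\delta/k}$ of the grid.

A fixed $u$ satisfies $\min_e\xi_{e,u_e}\ge z-\zeta\Lambda$ with probability at most $(L^{-1}d^{\,\zeta\sqrt{2a}})^{2s}$. For small $\zeta$, a union bound shows that whp every such $u$ satisfies (3.9).

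For the actual counts $u$ at an index $\ell\le L$, we have $\mu=\alpha w(u)+O(\alpha Ld^{-1/3})$, because $\alpha L\le1/d$. Thus
$$\nabla g(\mu)=\alpha^{k-1}\nabla g_k(w(u))+O\big((\alpha L)^{k-1}d^{-1/3}\big).$$
Euler's identity $kg_k(w)=w\cdot\nabla g_k(w)$ and (3.9) give $|\nabla g_k(w(u))|\ge cL^{k-1}d^{-\delta}$. Hence
$$G^*\ge c\kappa(\alpha L)^{k-1}d^{-\delta}\ge d^{\,r_1-r_0-\delta+o(1)},$$
which proves (3.8).

*Step 4: the gain becomes large.* Suppose that $G^*(\ell)\le4M\Lambda$ for all $\ell\le L$. By (3.7) there are only $O((\log d)^{3/2})$ switches. They divide the first $L$ relevant peels into runs at a single face. Call a run *long* if it has at least $L/(\log d)^2$ peels. Long runs account for all but $o(L)$ of the peels.

Let $\Delta=\zeta'\Lambda$ with a small constant $\zeta'>0$. Since $L\bar\Phi(z-\Delta)\ge d^c$, whp any $L/(\log d)^2$ consecutive obstacles among the first $L$ on a relevant ray include one above $z-\Delta$. Consider a long run at $e$, at the moment it passes such an obstacle. If $G_e\le\Delta$, then (3.6) gives
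$$z\ge x_{e'}\ge z-3\Delta+G_{e'}\quad\text{for all relevant }e'.$$
Then $G^*\le3\Delta$, so all $|G_{e'}|\le C\Delta$, and so all $x_{e'}\ge z-C\Delta$. For small $\zeta'$ this contradicts (3.8). As $G_e$ is constant during a run, $G_e>\zeta'\Lambda$ throughout every long run.

Now sum the increments of $g$, and put $h=\alpha L$. At $\ell=L$,
$$|\mu|\le Ch,\qquad|\nabla g(\mu)|\le C\nu,\qquad h\nu/C\le g(\mu)-p\le Ch\nu,$$
with $C$ independent of $r$. Thus $(h,\nu)\in\mathcal S$. But $\log\nu/\log h\to(b-a)/(2(a-r))$, and we can choose $r$ so that this is none of the limit points in Lemma 3.4. This is a contradiction for large $d$. So whp there is a first $\ell_0\le L$ with $G^*(\ell_0)>4M\Lambda$.

*Step 5: the gain persists.* While $G^*>M\Lambda$, each peel is relevant, and it reduces $G^*$ by at most one half, since the peeled face keeps its value $G_e$. Suppose that $G^*$ falls to $M\Lambda$ or below before time $t^*$, for the first time at $\ell_2>\ell_0$. Let $\ell_1-1$ be the last earlier index with $G^*>4M\Lambda$. Then $G^*(\ell_1)\ge2M\Lambda$. Also $G^*(\ell_2)\ge M\Lambda/2$, so the next peel is relevant and $t_{\ell_2}\le t^*$. Now (3.7) gives $G^*(\ell_2)\ge(2M-C_1)\Lambda>M\Lambda$, a contradiction.

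So every step from $t_{\ell_0}$ to $t^*-1$ raises $g$ by at least $c\alpha\nu$. The earlier steps lose at most $C\alpha L\nu=o(\eta\nu)$. Hence
$$ave(B_{t^*})-p\ge c\eta\nu.\tag{3.10}$$

*Step 6: growth to a constant.* By the gradient inequality of Łojasiewicz (1965), there is $\vartheta\in(0,1)$ with $|\nabla g(\mu)|\ge c|g(\mu)-p|^\vartheta$ near $\mu=0$. Choose $c_1>0$ so small that $c_1/\alpha<T$ and that, for $t\le c_1/\alpha$, this inequality applies and $\mu_j-\phi_j(x)$ is within a factor two of $-\phi_j(v)$ throughout the slab at $(j,v)$.

Put $y_t=ave(B_t)-p$. If $y_t\ge c\eta\nu$, the best gain is at least $cy_t^\vartheta$. This is of larger order than $\nu$, since $\nu\le d^{-c}$. By (3.5), (3.10) and induction,
$$y_{t+1}\ge y_t+c\alpha y_t^\vartheta\qquad(t^*\le t\le c_1/\alpha).$$
So $y_t^{1-\vartheta}$ increases by at least $c\min(\alpha,y_t^{1-\vartheta})$ per step. It exceeds $\alpha$ after $O(\log d)$ steps and then grows linearly. At $t=\lfloor c_1/\alpha\rfloor$ we get $y_t\ge2c_*$, with $c_*$ depending only on $m$ and $\beta_0$.

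*Step 7: nothing is lost later.* At every step the removed slab has a response mean no larger than that of an irrelevant slab. The latter is $ave(B_t)+O(\nu)$. The empirical average of $B_t$ is $ave(B_t)+o(1)$, uniformly in $t$. So the empirical average falls by at most $o(\alpha)$ per step, and
$$ave(\widehat B)\ge\max_{t\le T}ave(B_t)-o(1).\tag{3.11}$$
This completes the proof. $\square$

### 3.4 Global optimality for parities

**Theorem 3.5** *Assume (A1), (A2) and (1.1) with $s=k$, and put $\mu^*=\min(1,\beta_0^{-1/k}-1)$. If $a>1$ and $b>a+2k-2$, then in probability*
$$ave(\widehat B)\to p+\lambda(\mu^*)^k=\max\{ave(B):B\text{ a box},\ F(B)\ge\beta_0\}.$$

**Proof.** A side of length $e^{-y}$ has $|\mu_j|\le\min(1,e^y-1)$. The logarithm of this bound is concave and nondecreasing in $y$. Jensen's inequality gives the stated maximum, which is attained when all $\mu_j=\mu^*$. As $F(\widehat B)\to\beta_0$, only the lower bound on $ave(\widehat B)$ remains.

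At time $t^*$ we have $F(B_{t^*})=1-o(1)$, and $\Pi:=\prod_j\mu_j\ge c\eta\nu$ by (3.10). After reflecting an even number of inputs, all $\mu_j$ are positive. Fix $0<\mu'<\mu''<\mu^*$, and follow the run while $\min_j\mu_j<\mu'$.

We claim that only lower relevant faces are peeled and that $\max_j\mu_j\le\mu''+o(1)$. As long as this holds, no relevant slab meets $x_j=1/2$. By (3.1), the upper relevant faces then have negative gain, and
$$\gamma_{(j,0)}=\lambda\Pi(1+1/\mu_j).$$
The best gain is at least $\lambda\Pi^{(k-1)/k}\gg\nu$. By (3.5) the peeled face attains it up to a factor $1-o(1)$. So it is a lower relevant face with $\mu_j<\mu''$, and $\Pi$ increases. The claim follows by induction.

During this phase $F(B_t)\ge(1+\mu'')^{-k}-o(1)>\beta_0+c$. The phase therefore ends before time $T$, with $ave(B_t)\ge p+\lambda(\mu')^k$. Apply (3.11) and let $\mu'\uparrow\mu^*$. $\square$

**Remarks.** (i) For $\beta_0\le2^{-k}$, all but a vanishing part of $\widehat B$ lies in the level set $\{m>p\}$.

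(ii) Pasting and jittering reduce neither the empirical average nor the empirical mass. So Theorems 3.3 and 3.5 remain true after either procedure. Theorem 3.2(ii) remains true after pasting, which only enlarges the box. We do not claim it for jittering.

(iii) The results concern the first box of the covering procedure, and they do not settle the boundary of the window. The exponent $2k-1$ is a property of peeling and is not a lower bound for other methods.

## 4 Appendix

We first prove Proposition 3.1, under its assumptions. These imply $b>1$, so $d/n$ and $1/K$ are at most $d^{-c}$. An event is *overwhelming* if it fails with probability $O(d^{-A})$, where the constant $A$ is large enough for the polynomially many union bounds below. We use two classical results.

- If $H$ is a martingale started at zero, with bounded increments and predictable variance $\langle H\rangle$, then $P(|H|\ge x,\ \langle H\rangle\le y)\le2\exp(-x^2/(2y+Cx))$ (Freedman, 1975).
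- A sum of $N$ i.i.d. bounded centered variables of variance $\sigma^2$ can be coupled with a standard normal $\xi$ so that it differs from $\sigma\sqrt N\xi$ by more than $C\log N+x$ with probability at most $Ce^{-cx}$ (Komlós, Major and Tusnády, 1976).

Fix an input $j$ and put $W_i=(X_i^{-j},Y_i)$. Given all $W_i$, the $X_i^j$ are independent. Their densities are proportional to $q(\cdot,W_i)$, where $q(x,W)$ denotes $f(Y|X)$ with $X^j$ set to $x$.

Let $J$ be a data-dependent open interval with endpoints in $\{0,1,X_1^j,\dots,X_n^j\}$. Call $J$ a *stopping interval* if it does not change when the values $X_i^j$ in $J$ are moved within $J$. Let $\mathcal G_J$ be generated by $J$, the tie-breaking order, and all data except those values. Given the remaining data, specifying $J$ and the set of hidden indices only restricts each hidden value to $J$. So given $\mathcal G_J$, the hidden values are independent with densities proportional to $q(\cdot,W_i)\mathbf 1_J$.

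We treat lower faces. Upper faces are symmetric.

**Lemma 4.1** *Let $J$ be a stopping interval, and let $B$ be a $\mathcal G_J$-measurable box with $j$-th side $J$ containing at least $\beta_0n/2$ observations. List them as $i_1,i_2,\dots$ in increasing order of their $j$-th coordinates $x_1,x_2,\dots$. Let $\pi_l$ be the law of $W_{i_l}$ given $\mathcal G_J$, $i_1,\dots,i_{l-1}$ and $x_1,\dots,x_l$. On an overwhelming event, for all $l\le2K$ and all boxes $D$,*
$$\big|\pi_l(D)-P(W\in D\mid X^j=x_l,\ X^{-j}\in B_{-j})\big|\le C\sqrt{d/n}.$$

**Proof.** Let $x'$ be the upper end of $J$. The index $i_l$ is drawn from the observations of $B$ not yet listed, with probabilities proportional to their hazard rates at $x=x_l$. These are proportional to
$$\psi_{x,x'}(W_i)=\frac{(x'-x)\,q(x,W_i)}{\int_x^{x'}q(y,W_i)\,dy},$$
which is bounded away from $0$ and $\infty$. For $D\subset B_{-j}\times[0,1]$, therefore, $\pi_l(D)$ is proportional to the empirical mean of
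$$\psi_{x,x'}(W)\,\mathbf 1\{W\in D,\ x\le X^j<x'\}.$$
For fixed $x,x'$ this function has expectation $(x'-x)P(W\in D\mid X^j=x)$. By the VC bound and the bounded differences inequality, the error is at most $C\sqrt{d/n}$ for all $D$, with probability at least $1-e^{-d}$.

The same holds simultaneously for all pairs $x,x'$ from $\{0,1,X_1^j,\dots,X_n^j\}$. Indeed, condition on the at most two observations defining the pair, which contribute $O(1/n)$, and take a union bound. Finally, the normalizing empirical mean is bounded below, since at least $\beta_0n/2-2K$ observations remain. $\square$

The sides of $B_t$ need not be stopping intervals, because the algorithm has inspected slabs that it did not remove. The next proof repairs this with $O(\log d)$ bits of advice, in the spirit of sample compression (Floyd and Warmuth, 1995). Put
$$r_i(t)=\big(Y_i-ave_j(X_i^j,B_t)\big)\mathbf 1\{X_i\in B_t\}.$$

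**Lemma 4.2** *On an overwhelming event the following holds for all $e=(j,v)$, all $t'\le t\le T$ with $u_e(t')=u_e(t)$, and all sets $R$ of consecutive observations among the $2K$ in $B_{t'}$ closest to $e$. If $\rho$ is the ratio of the volumes of $(B_t)_{-j}$ and $(B_{t'})_{-j}$, then*
$$\Big|\sum_{i\in R}r_i(t')\Big|\le C\sqrt K\,\varepsilon(|R|/K),\tag{4.1}$$
$$\big|\#\{i\in R:X_i\in B_t\}-\rho|R|\big|\le Kd^{-c},\tag{4.2}$$
$$\Big|\sum_{i\in R}\big(r_i(t')-r_i(t)\big)\Big|\le C\sqrt K\,\varepsilon(1-\rho).\tag{4.3}$$

**Proof.** Let $n_0=\lceil2/\beta_0\rceil$, so that $n_0K_T\ge K$. An *advice* assigns to the two faces of input $j$ disjoint sets of at most $n_0$ steps before $t$. The advised algorithm peels each of these faces at its assigned steps. A face with $n_0$ assigned steps is no longer inspected from the first of them on. A face with fewer is never inspected. At all unassigned steps, the best inspected face is peeled.

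There are polynomially many advices. The one listing the last $n_0$ true peels of each face, or all of them if there are fewer, reproduces the true run up to time $t$. So it suffices to treat a fixed advice, fixed $t',t$, and a fixed range of ranks for $R$.

In the advised run, let $J$ be side $j$ of $B_t$. Every inspection of a face of input $j$ is followed by $n_0$ peels of that face, which remove at least $K$ observations. Hence all inspected or removed slabs of input $j$ lie outside $J$. Moving values within $J$ changes no step. So $J$ is a stopping interval, and $B_{t'}$ and $B_t$ are $\mathcal G_J$-measurable.

Apply Lemma 4.1 to $B_{t'}$ with its $j$-th side replaced by $J$. When $u_e(t')=u_e(t)$, this does not alter the $2K$ observations closest to $e$. Along the list, each of
$$r_i(t'),\qquad\mathbf 1\{X_i\in B_t\}-\rho,\qquad r_i(t')-r_i(t)$$
is bounded and has conditional mean $O(\sqrt{d/n})$. The last has conditional second moment at most $C(1-\rho+\sqrt{d/n})$, since $|ave_j(x,B_t)-ave_j(x,B_{t'})|\le1-\rho$. Freedman's inequality gives the three bounds, because $K\sqrt{d/n}\le C\sqrt K\sqrt{d\alpha}$. $\square$

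**Proof of Proposition 3.1.** Part (i) follows from (4.1).

In (ii), let $t'\le t$. By (3.2), $1-\rho\le C\eta+d^{-c}$. The observations of $S_e(t')$ that survive in $B_t$ are those of $B_t$ closest to $e$. By (4.2), this set differs from $S_e(t)$ by at most $K(C\eta+d^{-c})$ consecutive observations. Apply (4.1) at time $t$ to that difference, and (4.3) to $S_e(t')$. The change of normalization is covered by (i), since $K_t/K_{t'}=1-O(\eta+1/K)$.

For (iii) and (iv), let $\mathcal F_t$ be generated by the tie-breaking order and the slabs inspected before step $t$. For a slab of input $j$ we record the indices, responses and $j$-th coordinates. Then $B_t$ is $\mathcal F_t$-measurable and $Z_e(t)$ is $\mathcal F_{t+1}$-measurable. We prove the following claim.

*For fixed $e=(j,v)$ and $t_1\le t$ there is a standard normal $\xi$, independent of $\mathcal F_{t_1}$, with this property on an overwhelming event. If the last renewal of $e$ up to time $t$ is at $t_1$, and $B_t$ is $\eta$-wide for $e$, then $|Z_e(t)-\xi|\le C\varepsilon(\eta)$.*

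Run the algorithm to time $t$, but ignore $e$ from step $t_1$ on. In the situation of the claim this is the true run. Let $J$ be the interval between the innermost points inspected before step $t$ at the two faces of input $j$, with endpoint $0$ or $1$ if there are none. It is a stopping interval, and $\mathcal F_{t_1}\subset\mathcal G_J$. Apply Lemma 4.1 to the final box with its $j$-th side replaced by $J$. This box $B$ has at least $N_t-2K$ observations.

By the randomized probability transform, $Y_{i_l}$ is the $U_l$-quantile of its law under $\pi_l$, where the $U_l$ are i.i.d. uniform and independent of $\mathcal G_J$. Let $Y_l'$ be the $U_l$-quantile of the marginal law of $Y$. If the relevant sides of the final box have length at least $1-\eta$, then (A2) and Lemma 4.1 show that the two distribution functions differ by at most $s\eta+C\sqrt{d/n}$. This also bounds the conditional mean of $|Y_{i_l}-Y_l'|$. Freedman's inequality gives
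$$\Big|\sum_{l\le K_t}\big(Y_{i_l}-ave_j(x_l,B)\big)-\sum_{l\le K_t}(Y_l'-p)\Big|\le C\sqrt K\,\varepsilon(\eta).\tag{4.4}$$
The second sum equals $\sigma\sqrt{K_t}\,\xi+O(\log d)$, for a standard normal $\xi$ independent of $\mathcal G_J$.

The first sum in (4.4) skips the observations of $B_t$ that lie between $e$ and $J$. There are none if $t_1=0$. Otherwise they all belong to one slab $S_e(t')$ with $t'<t_1$. Let $t''\in[t',t_1)$ be the first step from $t'$ on at which $e$ is peeled. Side $j$ has length at least $1-\eta$. So by (4.2) and (3.2), the number of observations of $S_e(t')$ that survive in $B_{t''}$ is at most
$$\frac{K_{t'}F(B_{t''})}{(1-\eta)F(B_{t'})}+Kd^{-c}\le K_{t''}+K(C\eta+d^{-c}).$$
Step $t''$ removes $K_{t''}$ of them, or all of them. Hence at most $K(C\eta+d^{-c})$ observations are skipped. The first sum in (4.4) thus differs from $\sigma\sqrt{K_t}Z_e(t)$ by two sums over at most that many consecutive observations. Now (4.1) proves the claim.

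Part (iv) follows by summing over $t_1$. Renewal at $t_1$ is an $\mathcal F_{t_1}$-event, and the expected number of renewals is at most $1+Eu_e(T)$.

For (iii), use the claim with $t_1=t\ge1$ for the face renewed at $t$, which is $\mathcal F_t$-measurable. Replace $\xi$ by a draw from its conditional law given $\mathcal F_{t+1}$, made with new independent randomness. This preserves its joint law with $\mathcal F_{t+1}$, and hence the approximation. The earlier draws depend only on $\mathcal F_t$ and earlier auxiliary randomness. So the new draw is independent of $\mathcal F_t$ and the earlier draws jointly. At time $0$, reveal the $2d$ slabs one by one and argue in the same way. There $J$ is $(0,1)$, or the part of it beyond the opposite slab if that has been revealed.

Each draw receives a label $(e,u)$ that is determined beforehand and never repeated. Filling the unused labels with independent standard normal variables therefore gives an i.i.d. array. $\square$

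**Proof of Lemma 3.4.** We use cell decomposition, definable choice and uniform finiteness for semialgebraic sets (van den Dries, 1998). The set $\mathcal S$ is semialgebraic. Over a small interval $0<h<h_0$ it is a finite union of graphs of semialgebraic functions and bands between such graphs. Each of these functions vanishes or is asymptotic to a multiple of a power of $h$. If the assertion fails, $\mathcal S$ therefore contains a region $h^{l_2}<\nu<h^{l_1}$, with $l_1<l_2$, for all small $h$.

On this region choose a witness $\mu(h,\nu)$ semialgebraically. For fixed $h$, the range of $\nu$ splits into points and intervals on which all coordinates of $\mu(h,\cdot)$ are $C^1$ and monotone. Their number is bounded uniformly in $h$. On each interval the curve $\mu(h,\cdot)$ has length $O(h)$, and along it
$$|\nabla\log(g-g(0))|\le C^2/h.$$
So $\log(g(\mu)-g(0))=\log(h\nu)+O(1)$ varies by $O(1)$ on each interval. The whole range of $\log\nu$ then has bounded length. But its length is $(l_2-l_1)\log(1/h)$, a contradiction. $\square$

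## References

[1] Blum, R., Hiabu, M., Mammen, E. and Meyer, J. T. (2024) Pure interaction effects unseen by random forests. arXiv:2406.15500.

[2] Boucheron, S., Bousquet, O. and Lugosi, G. (2005) Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.* **9** 323–375.

[3] Brutzkus, A., Daniely, A. and Malach, E. (2020) ID3 learns juntas for smoothed product distributions. *Proc. COLT.* arXiv:1906.08654.

[4] Chi, C.-M., Vossler, P., Fan, Y. and Lv, J. (2022) Asymptotic properties of high-dimensional random forests. *Ann. Statist.* **50** 3415–3438.

[5] Floyd, S. and Warmuth, M. (1995) Sample compression, learnability, and the Vapnik–Chervonenkis dimension. *Mach. Learn.* **21** 269–304.

[6] Freedman, D. A. (1975) On tail probabilities for martingales. *Ann. Probab.* **3** 100–118.

[7] Friedman, J. H. and Fisher, N. I. (1999) Bump hunting in high-dimensional data. *Statist. Comput.* **9** 123–143.

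[8] Ishwaran, H. (2015) The effect of splitting on random forests. *Mach. Learn.* **99** 75–118.

[9] Kalai, A. T. and Teng, S.-H. (2008) Decision trees are PAC-learnable from most product distributions: a smoothed analysis. arXiv:0812.0933.

[10] Klusowski, J. M. and Tian, P. M. (2024) Large scale prediction with decision trees. *J. Amer. Statist. Assoc.* **119** 525–537.

[11] Komlós, J., Major, P. and Tusnády, G. (1976) An approximation of partial sums of independent RV's, and the sample DF. II. *Z. Wahrsch. Verw. Gebiete* **34** 33–58.

[12] Kurdyka, K., Mostowski, T. and Parusiński, A. (2000) Proof of the gradient conjecture of R. Thom. *Ann. of Math.* **152** 763–792.

[13] Łojasiewicz, S. (1965) *Ensembles semi-analytiques.* IHES lecture notes.

[14] Page, D. and Ray, S. (2003) Skewing: an efficient alternative to lookahead for decision tree induction. *Proc. IJCAI.*

[15] Polonik, W. and Wang, Z. (2010) PRIM analysis. *J. Multivariate Anal.* **101** 525–540.

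[16] Syrgkanis, V. and Zampetakis, M. (2020) Estimation and inference with trees and forests in high dimensions. *Proc. COLT.* arXiv:2007.03210.

[17] Tan, Y. S., Klusowski, J. M. and Balasubramanian, K. (2024) Statistical-computational trade-offs for recursive adaptive partitioning estimators. arXiv:2411.04394.

[18] van den Dries, L. (1998) *Tame Topology and O-minimal Structures.* Cambridge Univ. Press.

[19] van der Vaart, A. W. and Wellner, J. A. (1996) *Weak Convergence and Empirical Processes.* Springer, New York.

[20] Wilkinson, D. and Willemsen, J. F. (1983) Invasion percolation: a new form of percolation theory. *J. Phys. A* **16** 3365–3376.
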